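# The Exact Sample Exponent for Learning Long-Range Quantum Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The observable dynamics of an unknown finite-range Hamiltonian can be learned from a number of experiments that is independent of system size and polynomial in the evolution horizon $T$. Many quantum simulators, however, have power-law interactions. Here we determine how far the guarantee extends to them. We consider two-body Hamiltonians in $d$ dimensions whose couplings are analytic in time and bounded by $r^{-\gamma}$ at distance $r$. At any sufficiently small fixed accuracy, and for $\gamma>\gamma_c$, the worst-case size-independent sample complexity is $T^{\alpha_*+o(1)}$, where

$$\alpha_*=\frac{2\gamma}{2\gamma-d}\left(1+\frac{d}{\min\{1,\gamma-\gamma_c\}}\right).$$

The threshold is $\gamma_c=d$ for random product initial states. It is $\gamma_c=2d$ for one fixed initial state with at least two tunable parameters. For $\gamma\le\gamma_c$, no polynomial bound exists. Thus power-law tails raise the exponent even when the light cone is linear. Moreover, for $d<\gamma\le2d$, learning across random initial states has polynomial cost while learning for a single initial state does not. These results count experiments and place no limit on computation.

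## I. Introduction

A quantum simulator returns one noisy measurement record per run. Mapping an observable over initial states, control parameters and times is therefore expensive, and one would like to train a predictive model from as few runs as possible. Trapped ions, Rydberg arrays and polar molecules are natural settings for this task, and their interactions decay algebraically.

Duan, Mo and Luo [1] recently gave such a model for finite-range Hamiltonians, building on the process-learning framework of Huang, Chen and Preskill [2]. With $m_0$ tunable parameters and Pauli-weight cutoff $k$, their sample complexity has horizon exponent $dk+(d+1)m_0+1$. They proposed extending it to power-law interactions through algebraic Lieb–Robinson bounds. Nearly matching upper and lower bounds are known for related tasks, in terms of gate count [3] or of the number of terms that each parameter controls [4]. Those bounds do not involve the spatial decay of couplings. Separately, the light cones of power-law systems are now well understood, both in operator norm [5, 6] and in Frobenius norm [7–9].

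A light cone alone does not determine the cost of learning. Every pair of qubits inside it has its own unknown coupling. Most of these couplings are too weak to matter individually, but together they can change a prediction. The question is how many of them a model has to learn.

In this work we answer that question for driven two-body Hamiltonians at fixed accuracy. If the relevant light cone has space-time volume $\mathcal V$, the worst-case cost is $\mathcal V^{2\gamma/(2\gamma-d)+o(1)}$ experiments. For the upper bound we compress the dynamics with the composite form of qDRIFT [10, 11], a simulation method whose optimality for gate counts is studied in Ref. [12]. For the lower bound we make the same number of couplings act on one probe qubit, while each experiment reveals only logarithmically many bits about them. The light-cone exponents are known. The contribution is the matching pair of sample-complexity bounds and the thresholds that follow.

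## II. Learning a Family of Long-Range Dynamics

Let $\Lambda\subset\mathbb Z^d$ be a finite set of $n$ qubits, with distances in the maximum norm. We consider

$$H(z,\tau)=\sum_{j=0}^{m_0}z_j\sum_P J_{j,P}(\tau)\,P,\qquad |J_{j,P}(\tau)|\le r_P^{-\gamma}. \tag{1}$$

Here $z_0=1$ and $z\in[-1,1]^{m_0}$. The Pauli strings $P$ have weight $|P|\in\{1,2\}$. The range $r_P$ is the distance between the two sites, or $1$ if $|P|=1$. Each $J_{j,P}$ is real on the real axis, is holomorphic for $|\mathrm{Im}\,\tau|<1$, and obeys the bound throughout this strip. The coefficients are unknown to the learner.

Let $U_z(t)$ be the time-ordered evolution, and write $O(z,t)=U_z(t)^\dagger OU_z(t)$. The target is

$$F_O(z,t,\rho)=\operatorname{tr}[\rho\,O(z,t)].$$

As in Ref. [1], $O$ is a known bounded-degree observable with $\|O\|\le1$. This means that its terms have bounded weight and that each qubit lies in a bounded number of them.

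One sample consists of a pair $(z,t)$ drawn from a distribution $\nu$ on $[-1,1]^{m_0}\times[0,T]$, an initial state, and one random-Pauli classical-shadow snapshot [13] of the evolved state. With probability at least $2/3$, the learner must achieve

$$\Big(\mathbb E_{(z,t)\sim\nu,\ \rho\sim\mathcal D}\,|\widehat F_O-F_O|^2\Big)^{1/2}\le\varepsilon. \tag{2}$$

We study two tasks from Ref. [1].

- **Random-state task.** Training states are drawn, independently of $(z,t)$, from the uniform distribution $\mathcal D_0$ on products of Pauli eigenstates. Equation (2) must hold for every *locally flat* $\mathcal D$, meaning every distribution invariant under single-qubit Clifford gates.
- **Fixed-state task.** One known state $\rho$ is used for both training and testing.

Let $N(T,\varepsilon)$ be the least number of samples that suffices for all $\Lambda$, $H$, $\nu$ and $O$, and for all $\rho$ in the second task. The weight and degree bounds on $O$ are fixed. Set

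$$\gamma_c=\begin{cases}d&\text{random-state task},\\ 2d&\text{fixed-state task},\end{cases}\qquad \theta=\min\{1,\gamma-\gamma_c\}.$$

**Theorem 1 (Exact horizon exponent).** *Fix $d\ge1$, $\gamma>\gamma_c$, $0<\varepsilon\le1/100$ and $m_0\ge0$. In the fixed-state task assume $m_0\ge2$. Then, as $T\to\infty$,*

$$N(T,\varepsilon)=T^{\alpha_*+o(1)},\qquad \alpha_*=\frac{2\gamma}{2\gamma-d}\left(1+\frac d\theta\right). \tag{3}$$

*The upper bound holds for every fixed $m_0$ and $\varepsilon>0$. The lower bound already holds for a single-qubit Pauli observable and uniform $\nu$, with $\mathcal D=\mathcal D_0$ or $\rho=|0\rangle\langle0|^{\otimes n}$, respectively. It remains valid if the learner receives the evolved states themselves and measures all of them jointly.*

The exponent involves neither $m_0$ nor a weight cutoff. Nearest-neighbor Hamiltonians of the form (1) belong to the class for every $\gamma$, so $T^{d+1+o(1)}$ samples suffice for them. For every finite $\gamma>\gamma_c$, the exponent is strictly larger than $d+1$.

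**Corollary 2 (Learnability thresholds).** *Let $\gamma\le\gamma_c$ and $0<\varepsilon\le1/100$. In the fixed-state task assume $m_0\ge1$. Then $N(T,\varepsilon)$, which may be infinite, eventually exceeds every power of $T$.*

Some values of $\alpha_*$ are listed below. They refer to the worst case over all Hamiltonians with the given decay.

| $d$ | $\gamma$ | Random states | Fixed state, $m_0\ge2$ |
|---|---|---|---|
| 1 | 3/2 | 9/2 | superpolynomial |
| 2 | 3 (dipolar) | 9/2 | superpolynomial |
| 2 | 6 (van der Waals) | 18/5 | 18/5 |
| 3 | 3 | superpolynomial | superpolynomial |
| 3 | 6 | 16/3 | superpolynomial |

We use two results of Ref. [2]. First, for Hermitian $A=\sum_Pa_PP$ and locally flat $\mathcal D$,

$$\mathbb E_{\mathcal D_0}(\operatorname{tr}\rho A)^2=\sum_P3^{-|P|}a_P^2,\qquad \mathbb E_{\mathcal D}(\operatorname{tr}\rho A)^2\le\sum_P(2/3)^{|P|}a_P^2. \tag{4}$$

Second, the Pauli coefficients of a normalized bounded-degree observable have $\ell_1$ norm $O(1)$.

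Throughout, $\|\cdot\|$ is the operator norm and $\|A\|_p=(2^{-n}\operatorname{tr}|A|^p)^{1/p}$. The lengths $R$ below are polynomially related to $T$. The notation $\widetilde O$ hides powers of $\log R$, and a quantity is *negligible* if it decays faster than every inverse power of $R$.

## III. Physical Origin of the Exponent

Three mechanisms produce Eq. (3). The observable is confined to a space-time volume of about $T^{1+d/\theta}$. Couplings beyond a crossover range can be replaced by a random sample of kicks. Finally, a single qubit can be coupled coherently to the whole volume. The first two give the upper bound, and the third allows us to saturate it.

### A. The initial state selects the light cone

Two neighboring regions of linear size $s$ are joined by about $s^{2d}$ couplings of strength $s^{-\gamma}$. In a polarized state these can add to $s^{2d-\gamma}$. In a random state they typically add in quadrature, to $s^{d-\gamma}$. This explains the two values of $\gamma_c$.

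Accordingly, let $\|\cdot\|_\star$ denote $\|\cdot\|_2$ in the random-state task and $\|\cdot\|$ in the fixed-state task. For $B\subseteq\Lambda$, let $H_B$ contain the terms supported in $B$. Let $Q_B(z,t)$ be the Heisenberg evolution of $Q$ under $H_B$.

**Lemma 3.** *Let $\gamma>\gamma_c$ and $a>0$, and let $Q$ be a Pauli string of bounded weight. There is a radius $R=O(T^{1/\theta+a})$ such that the $R$-neighborhood $B$ of the support of $Q$ satisfies*

$$\sup_{z,\ t\le T}\|Q(z,t)-Q_B(z,t)\|_\star=o(1),$$

*uniformly in $\Lambda$ and $H$.*

This is a version of the light cones of Refs. [5, 8, 9]. Appendix A proves the form we need.

### B. Weak couplings can be sampled

Put $\mathcal V=T|B|$. Describing the couplings of range at most $r$ takes about $\mathcal Vr^d$ bits. The remaining couplings have integrated strength $O(\mathcal Vr^{d-\gamma})$, and the number of random kicks needed to imitate them is the square of this strength. The two costs balance at

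$$r=\mathcal V^{1/(2\gamma-d)},\qquad \mathcal Vr^d=(\mathcal Vr^{d-\gamma})^2=r^{2\gamma}. \tag{5}$$

**Lemma 4.** *Let $\gamma>d$, fix $0<\eta<1$, and let $T$ be large. There is a finite set $\mathcal G$ of Hermitian-operator-valued functions $G(z,t)$ with $\|G\|\le1$, independent of $H$, such that*

$$\log|\mathcal G|=O\big(\mathcal V^{2\gamma/(2\gamma-d)}\log^2\mathcal V\big).$$

*For every $H$, some convex combination of elements of $\mathcal G$ is within $5\eta$ of $Q_B$ in operator norm, uniformly in $(z,t)$.*

*Proof.* Take $r$ from Eq. (5), and note that $r^{2\gamma}\le\mathcal V^2$. Call a term *near* if $r_P\le r$ and *far* otherwise. There are $O(|B|r^d)$ near coefficients. The bounds on the far coefficients sum to at most $\lambda=C|B|r^{d-\gamma}$, so $\lambda T=Cr^\gamma$.

Divide $[0,T]$ into equal slots of length $\delta=\Theta(\mathcal V^{-3})$. Round $t$ down to the grid and freeze the coefficients in each slot. Split the evolution in each slot into a near factor and a far factor. Both $\|H_B\|$ and, by Cauchy's estimate, $\|\partial_\tau H_B\|$ are $O(|B|)$. These steps therefore change $Q_B$ by $O(\delta\mathcal V^2)=o(1)$.

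Expand each near coefficient about the integer times. The Taylor coefficients have modulus at most one, and each expansion is needed only within distance $1/2$. Accuracy $\delta$ is reached with $O(\log\mathcal V)$ Taylor coefficients of $O(\log\mathcal V)$ bits each. Hence $O(r^{2\gamma}\log^2\mathcal V)$ bits specify all near factors, with total error $O(\delta r^{2\gamma})=o(1)$.

Set $\phi=\eta/(\lambda T)$. Independently in each slot, replace the far factor by at most one kick. The kick

$$\exp[-i\phi\,z_j\operatorname{sgn}(J_{j,P})P]\quad\text{is chosen with probability}\quad\delta|J_{j,P}|/\phi.$$

These probabilities sum to at most $\delta\lambda/\phi=o(1)$. They do not depend on $z$ or on the readout time $t$.

The averaged kick sends $A$ to $A+i\delta[H_{\rm far},A]$, up to an error $2\delta\lambda\phi\|A\|$. The far factor does the same up to $O(\delta^2|B|^2)\|A\|$. All these maps are contractions, so the accumulated error is at most $2\eta+o(1)$.

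The expected number of kicks is at most $(\lambda T)^2/\eta$. Condition on there being at most $(\lambda T/\eta)^2$ of them. By Markov's inequality, this changes the averaged operator by at most $2\eta$. Each kick is specified by $O(\log\mathcal V)$ bits.

Let $\mathcal G$ contain the evolution of $Q$ for every possible description of the near factors and every list of at most $(\lambda T/\eta)^2$ kicks. This set has the stated size. ∎

### C. One qubit can reach the whole cone

Fix an integer $K$, let $b$ be a large power of two, and set $R=b^K$. Take a cube of $R^d$ *cells*, each made of polylogarithmically many qubits placed consecutively along the first axis. A *register* consists of one qubit from each cell.

A *protocol* is a sequence of constant Hamiltonians obeying Eq. (1), each applied for unit time. Any protocol can be inverted. A layer of two-qubit gates within cells or between adjacent cells takes time $\widetilde O(1)$.

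A *fan-out* applies a CNOT from one qubit $p$ of the corner cell to every qubit of a register not containing $p$. Conjugation by the fan-out multiplies each $Z$ operator of that register by $Z_p$.

**Lemma 5.** *For $\gamma>\gamma_c$, a protocol of duration $\widetilde O(b^{2d}R^\theta)$ with $O(\log^2R)$ auxiliary registers implements a fan-out, up to a global phase, in the following sense.*

1. *For $\gamma_c=d$, it is negligibly close in $\|\cdot\|_2$ to the fan-out tensored with the identity.*
2. *For $\gamma_c=2d$, it is exact whenever the auxiliary registers start in $|0\cdots0\rangle$, and it restores them.*

The proof is in Appendix B. It uses the recursion of Tran et al. [6], to whom the second case is essentially due. Chen and Lucas [8] used a similar recursion for operator growth at infinite temperature. We need the complete gate with high accuracy, which requires an additional step.

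## IV. Building a Model with the Optimal Exponent

We now prove the upper bound in Theorem 1. Consider one Pauli string $Q$ appearing in $O$. Each snapshot gives an unbiased label for $F_Q$ of modulus at most $3^{|Q|}$.

Choose $B$ by Lemma 3 and $\mathcal G$ by Lemma 4. Let $\widehat G$ minimize the empirical squared loss of $\operatorname{tr}[\rho G(z,t)]$ over the convex hull of $\mathcal G$. Call the resulting predictor $\widehat F_Q$.

The two lemmas and Eq. (4) show that this hull contains a predictor with root-mean-square error at most $5\eta+o(1)$ under the training distribution. Taking a convex hull does not change Rademacher complexity. Massart's finite-class lemma and the contraction inequality [14, Ch. 26] therefore give

$$\mathbb E_{\rm data}\|\widehat F_Q-F_Q\|^2_{L^2({\rm train})}\le(5\eta+o(1))^2+C\sqrt{\frac{\log|\mathcal G|}{N}}. \tag{6}$$

The right-hand side is $O(\eta^2)$ once $N\ge\eta^{-4}\log|\mathcal G|$.

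In the random-state task we must also handle other test distributions. Put $A=\widehat G(z,t)-Q(z,t)$, so that $\|A\|_2\le2$. Splitting Eq. (4) at weight $k$ gives, for all locally flat $\mathcal D$ at once,

$$\mathbb E_{\mathcal D}(\operatorname{tr}\rho A)^2\le2^k\,\mathbb E_{\mathcal D_0}(\operatorname{tr}\rho A)^2+4(2/3)^{k+1}. \tag{7}$$

For $O=\sum_Qo_QQ$, output $\widehat F_O=\sum_Qo_Q\widehat F_Q$, using the same data for all $Q$. Recall that $\sum_Q|o_Q|=O(1)$. Choose $k$ large and then $\eta$ small, both independently of $T$ and $n$. By the triangle inequality, the error in Eq. (2), maximized over the allowed $\mathcal D$, has expectation at most $\varepsilon/3$. Markov's inequality gives success probability at least $2/3$.

Finally, $\mathcal V=O(T^{1+d/\theta+da})$ with $a>0$ arbitrary. Hence $N(T,\varepsilon)\le T^{\alpha_*+o(1)}$. ∎

## V. Building the Hardest Dynamics

### A. Construction

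Use the cells of Sec. III C, with $b$ the largest power of two such that $b^{K\theta+2d+1}\le T$. Let $L$ be the largest power of two not exceeding $R^\theta$, and in this section put $\mathcal V=LR^d$. Let $r$ be the largest power of two with $r^{2\gamma-d}\le\mathcal V$. Since $\mathcal V\le R^\gamma\le R^{2\gamma-d}$, we have $r\le R$.

Partition the cells into blocks of side $r$. Consider all triples $\iota=(l,c,c')$, where $0\le l<L$ and the cells $c,c'$ lie in the same block. Their number is

$$D=\mathcal Vr^d=\Theta\big(\mathcal V^{2\gamma/(2\gamma-d)}\big),\qquad D\ge r^{2\gamma}. \tag{8}$$

The unknown part of the Hamiltonian is a sign vector $\xi\in\{\pm1\}^D$.

Take a probe qubit $p$ in the corner cell and three registers labeled $1,2,3$. The observable is $O=Y_p$. The protocol applies a fan-out from $p$ to register 3, then $L$ steps, and then the same fan-out again. Step $l$ is

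$$\exp\Big(-\frac{i}{4\sqrt D}\sum_{c,c'}\xi_{(l,c,c')}\,Z^{(1)}_cZ^{(2)}_cZ^{(3)}_{c'}\Big). \tag{9}$$

This is a two-body Ising evolution conjugated by CNOTs within cells. Its couplings have range $\widetilde O(r)$, and its angles are at most $r^{-\gamma}$ by Eq. (8). It therefore takes time $\widetilde O(1)$.

Between steps we update register 1 so that the net effect is

$$U_\xi=e^{-iZ_p\Phi_\xi/4},\qquad \Phi_\xi=D^{-1/2}\sum_\iota\xi_\iota\chi_\iota, \tag{10}$$

where the $\chi_\iota$ are distinct parity functions of computational-basis bits. The update depends on the task.

*Random states.* After each step, apply nearest-neighbor swaps to register 1 along the first axis, first on even bonds and then on odd bonds. The resulting permutation is a single $R$-cycle on each row. Let $\pi^l(c)$ be the original position of the qubit that occupies cell $c$ at step $l$. Then

$$\chi_{(l,c,c')}=Z^{(1)}_{\pi^l(c)}Z^{(2)}_cZ^{(3)}_{c'}.$$

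These strings are distinct because $L\le R$. Undo the permutations after the last step. No tunable parameter is used.

*Fixed state.* Starting from $|0\rangle^{\otimes n}$, we first read an address from $z$. Evolve a spare register under $z_j\sum_cZ_c$ for time $\tau$, between two fan-outs from a corner-cell qubit. This applies $e^{-i\tau R^dz_jZ}$ to that qubit.

We can thus run standard phase estimation [15] on $(z_j+1)/2$, with $\log_2\mathcal V+g$ bits and $g=\lceil\log\log R\rceil$, in time $\widetilde O(b^{2d}R^\theta)$. The estimate is off by more than $2^{g/2}$ units in the last place with probability $O(2^{-g/2})$. A uniform $z_j$ lies that close to a point where the leading $\log_2\mathcal V$ bits change with probability $O(2^{-g/2})$. These leading bits are therefore correct with probability $1-o(1)$.

Form an address $x$ from $\log_2\mathcal V$ leading bits for $z_1$ and $\log_2r^d\le\log_2\mathcal V$ leading bits for $z_2$. Its correct value $x(z)$ is uniformly distributed. Copy $x$ to all cells by fan-outs, and prepare $p$ in $|+\rangle$.

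Split $x=(x_1,x_2,x_3)$ into $\log_2L$, $\log_2R^d$ and $\log_2r^d$ bits. Let $\bar c$ be the position of $c$ within its block, and regard $l,c,\bar c$ as bit strings. Cell $c$ writes the mod-2 inner products $x_2\cdot c$ and $x_3\cdot\bar c$ into registers 2 and 3. During step $l$ it holds $x_1\cdot l$ in register 1. This yields Eq. (10) with

$$\chi_{(l,c,c')}(x)=(-1)^{x_1\cdot l+x_2\cdot c+x_3\cdot\bar c'}.$$

*Analytic pulses.* In either task the protocol is a sequence $H_1,H_2,\ldots$ of length $\widetilde O(b^{2d}R^\theta)$, on a schedule independent of $\xi$. Replace it by

$$H(z,\tau)=\sum_sf\big(\tau-(s-\tfrac12)\log R\big)H_s(z),\qquad f(\tau)=\frac{e^{-\tau^2/2}}{\sqrt{2\pi}}.$$

In the strip $|\mathrm{Im}\,\tau|<1$, the moduli of the envelopes sum to at most $\sqrt{e/2\pi}+o(1)<1$. Thus Eq. (1) holds.

Each pulse has unit area, and a negligible part of that area lies outside its own window of length $\log R$. The evolution to any time $t$ is therefore negligibly close, in operator norm, to the protocol stopped at a point depending only on $t$. By the choice of $b$, the protocol ends before $T/4$ when $T$ is large.

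### B. Different signs give different predictions

Regard $\Phi_\xi$ as a function of uniformly random bits. For uniform $\xi$, the sixth-moment bound for sums of independent signs gives $\mathbb E_\xi\|\Phi_\xi\|_6^6\le15$. Hence at least half of all $\xi$ satisfy $\|\Phi_\xi\|_6^6\le30$.

A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of all sign vectors. Greedy selection from this half gives a set $\Xi$ with $|\Xi|\ge e^{D/8}/2$ and pairwise distances at least $D/4$. For distinct $\xi,\xi'\in\Xi$, orthonormality of the $\chi_\iota$ and the inequality $|\sin y-y|\le|y|^3/6$ give

$$\|\Phi_\xi-\Phi_{\xi'}\|_2\ge1,\qquad \|\sin(\Phi_\xi/2)-\Phi_\xi/2\|_2\le\sqrt{30}/48.$$

Let $\Pi$ be the orthogonal projection onto the span of the $\chi_\iota$. It follows that

$$\big\|\Pi\big[\sin(\Phi_\xi/2)-\sin(\Phi_{\xi'}/2)\big]\big\|_2\ge\frac12-\frac{\sqrt{30}}{24}>0.27. \tag{11}$$

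At the end of the ideal protocol,

$$U_\xi^\dagger Y_pU_\xi=Y_p\cos(\Phi_\xi/2)+X_p\sin(\Phi_\xi/2).$$

In the random-state task, the strings $X_p\chi_\iota$ have weight four. By Eqs. (4) and (11), the two targets are at least $0.03-o(1)$ apart in $L^2(\mathcal D_0)$ at every $t\ge T/4$.

In the fixed-state task, the target at these times equals $\sin(\Phi_\xi(x(z))/2)$ up to $o(1)$ in $L^2$ over $z$, uniformly in $\xi$. The distance is then at least $0.27-o(1)$.

Averaging over uniform $t$ loses at most a factor $\sqrt{3/4}$. In both tasks, the targets indexed by $\Xi$ are more than $1/50$ apart. A learner with error at most $1/100$ therefore identifies $\xi$.

### C. One experiment reveals few bits

Let $\xi$ be uniform in $\Xi$. We may assume $N\le D$.

At any time $t$, the output state has the form

$$W\,U_\xi^{(t)}|\psi\rangle, \tag{12}$$

up to an error that is negligible on average over the initial state. Here $U_\xi^{(t)}$ is Eq. (10) with each $\xi_\iota$ multiplied by the completed fraction of its step. The unitary $W$ and the vector $|\psi\rangle$ depend on the input but not on $\xi$.

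To obtain this form, replace the fan-out that precedes the steps by the ideal one, and move all subsequent $\xi$-independent gates to the left. Before the first step the form holds trivially. Since $N$ is polynomial in $R$, using Eq. (12) for all samples changes the success probability by $o(1)$.

We bound the entropy of the state (12) after averaging over $\xi$. The unitary $W$ does not affect it.

In the fixed-state task, $|\psi\rangle$ is the state after the address and probe have been prepared. The operator $U_\xi^{(t)}$ is diagonal and acts only on these $1+\log_2D$ qubits. As $\xi$ varies, the states span at most $2D$ dimensions. The entropy is at most $\log(2D)$.

In the random-state task, $|\psi\rangle$ is the initial product state. For a qubit $i\ne p$, let $f_i$ be the probability of finding it orthogonal to its initial state after $U_\xi^{(t)}$, averaged over $\xi$ and $\psi$. Suppose that $D_i$ of the strings $\chi_\iota$ contain $i$. Deleting them gives a unitary $U'$ that does not act on $i$. All terms commute and $\mathbb E|\psi\rangle\langle\psi|=I/2^n$, so

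$$f_i\le\mathbb E_\xi\|U_\xi^{(t)}-U'\|_2^2\le\frac{D_i}{16D},\qquad \sum_{i\ne p}f_i\le\frac3{16}.$$

Let $h$ be the binary entropy. Subadditivity and concavity bound the entropy, averaged over $\psi$, by

$$\log2+\sum_{i\neq p}h(f_i)\le\log2+n\,h(1/n)=O(\log R).$$

The inputs are independent of $\xi$. By Holevo's bound and subadditivity, any joint measurement on $N$ outputs therefore yields $O(N\log R)$ bits of information about $\xi$. Fano's inequality now requires

$$N\ge cD/\log R \tag{13}$$

for a constant $c>0$. By Eq. (8) and the choice of $b$,

$$\lim_{T\to\infty}\frac{\log D}{\log T}=\frac{2\gamma}{2\gamma-d}\cdot\frac{K(\theta+d)}{K\theta+2d+1}.$$

Since $K$ is arbitrary, this completes the proof of Theorem 1. ∎

### D. Proof of Corollary 2

The class (1) with exponent $\gamma\le\gamma_c$ contains the class with exponent $\gamma_c+\theta$ for every $0<\theta<1$. Apply the construction to the latter class with $r=1$. Then $D=\mathcal V$, and the fixed-state address uses only $z_1$. Equation (13) gives $N\ge T^{1+d/\theta-o(1)}$, and $\theta$ can be arbitrarily small. ∎

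## VI. Discussion and Outlook

For the Hamiltonians (1), the extension proposed in Ref. [1] holds for random initial states exactly when $\gamma>d$. This is the condition for bounded interaction strength per site. For a fixed initial state with tunable parameters, it holds exactly when $\gamma>2d$. Fixing the initial state lowers the finite-range upper bound of Ref. [1], but with long-range interactions it can turn a polynomial cost into a superpolynomial one.

Our results have limitations. The learner optimizes over a very large dictionary, and we do not claim that its exponent is attainable in polynomial time. The hard Hamiltonians are driven and have individually chosen couplings, so static or translation-invariant families may be much easier. For a fixed state with exactly one parameter, we locate the threshold but only place the exponent between $1+d/\theta$ and $\alpha_*$. We also leave open the optimal dependence on $\varepsilon$ and the growth rate at or below the thresholds.

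## Appendix A: Proof of Lemma 3

We follow the multiscale argument of Ref. [5]. In the random-state task we first clip large eigenvalues, using moment bounds as in Ref. [8].

Fix $z$ and an integer $K$ with $K\theta>2d+3$. Let $b$ be the least integer with $T\le b^{K\theta-2d-3}$. Put $s_k=b^k$ and $R=b^{K+1}$. For large enough $K$, we have $R=O(T^{1/\theta+a})$.

**Clipping.** For $1\le k\le K$, level $k$ consists of the terms of $H_B$ with $s_{k-1}\le r_P<s_k$. Tile space by cubes of side $s_k$, and assign each such term to a cube containing one of its sites. The sum $h$ assigned to one cube has $O(s_k^{2d})$ terms. Hence

$$\|h\|_\star\le Cs_k^{\gamma_c}s_{k-1}^{-\gamma}\le Cg_k/b,\qquad g_k=b^{2d+2}s_k^{-\theta}.$$

Obtain $\tilde h$ by clipping the eigenvalues of $h$ to $[-g_k,g_k]$. This does not enlarge the support. In the fixed-state task, $\tilde h=h$ for large $b$.

In the random-state task, hypercontractivity [16] gives $\|h\|_p\le(p-1)\|h\|_2$ for $p\ge2$, because $h$ has Pauli weight at most two. Therefore

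$$\|h-\tilde h\|_2^2\le g_k^{2-p}\|h\|_p^p\le g_k^2(Cp/b)^p.$$

This is negligible, since $p$ is arbitrary. Let $\widetilde H_k$ be the sum of the clipped terms of levels at most $k$.

**Spreading.** Set

$$t_k=b^{-2d-2}s_K^{\theta-1}(b/\log^3b)^k.$$

We claim that, over any interval of length at most $t_k$, evolution under $\widetilde H_k$ enlarges the support of any operator of norm at most one by a distance $O(s_k\log^2b)$, up to negligible error in operator norm.

For $k=0$ the Hamiltonian vanishes. Assume the claim for $k-1$, and apply it $\lceil b/\log^3b\rceil$ times. In time $t_k$, evolution under $\widetilde H_{k-1}$ then enlarges supports by $O(s_k/\log b)\le s_k$.

Pass to the interaction picture of $\widetilde H_{k-1}$. Each level-$k$ term is negligibly close to an operator of norm at most $g_k$ supported within $2s_k$ of its cube. Each such operator overlaps $O(1)$ others, and

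$$g_kt_k\le(s_k/s_K)^{1-\theta}\le1.$$

The finite-range Lieb–Robinson bound [17], applied to the lattice of cubes, limits the further spreading to $\log^2b$ cubes with error $\mathrm{poly}(b)\,e^{-c\log^2b}$. This proves the claim.

**Restoring the omitted terms.** For large $b$ we have $t_K\ge T$. Let $\widetilde Q(t,s)$ be the Heisenberg evolution of $Q$ under $\widetilde H_K$ over $[s,t]$. It is supported in $B$, and it is negligibly close to an operator supported within $R/2$ of $Q$. Duhamel's formula gives

$$\|Q(z,t)-\widetilde Q(t,0)\|_\star\le\int_0^t\big\|[H(z,s)-\widetilde H_K(s),\widetilde Q(t,s)]\big\|_\star\,ds.$$

Terms disjoint from $B$ commute with $\widetilde Q$. The clipping errors contribute negligibly, because $\|[A,A']\|_\star\le2\|A\|_\star\|A'\|$. So do the polynomially many terms of range below $s_K$ that cross the boundary of $B$, since they lie farther than $R/2$ from $Q$.

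The remaining terms touch $B$ and have range at least $s_K$. Their sum has Frobenius norm $O((R^ds_K^{d-2\gamma})^{1/2})$ and operator norm $O(R^ds_K^{d-\gamma})$. In either task, its $\star$-norm is $O(b^ds_K^{-\theta})$. The integral is thus $O(b^{-d-3})$.

The same estimate holds with $H_B$ in place of $H$. The triangle inequality finishes the proof. ∎

## Appendix B: Proof of Lemma 5

Suppose first that $\theta=1$. Take a nearest-neighbor spanning tree of the cells, rooted at the corner and of depth $O(R)$. Working from the leaves upward, add each parent's target bit into its children. Flip the root conditionally on $p$, and then undo the additions. This implements the fan-out exactly in time $\widetilde O(R)$.

Now let $\theta=\gamma-\gamma_c<1$. We construct fan-outs recursively on cubes of side $s_k=b^k$, for $0\le k\le K$. Level $0$ is one CNOT. Every higher level has its own relay register and its own $m$ sensor registers, where $m=\Theta(\log^2R)$ is a power of two.

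**Reduction to relay qubits.** Divide a level-$k$ cube into subcubes $y$ of $v=s_{k-1}^d$ cells each. The control $p$ lies at the corner of subcube $0$. Let $q_y$ be the relay qubit at the corner of subcube $y$.

It suffices to implement the operation $\mathsf C$ that applies CNOTs from $p$ to all $q_y$. Indeed, let $\mathsf F$ be the parallel level-$(k-1)$ fan-outs from the $q_y$ to the target register. Then $\mathsf{CFCF}$ adds $p$ to every target bit and restores the relays. The CNOT onto $q_0$ is local, so we only consider $y\ne0$.

Let $M_y$ be the total $Z$ magnetization of one sensor register in subcube $y$. For $u>0$, the Ising evolution

$$E=\exp\Big(\frac{iu}2M_0\sum_{y\ne0}M_y\Big)$$

takes time $\widetilde O(1+us_k^\gamma)$. Conjugation by lower-level fan-outs replaces $M_y$ by $Z_{q_y}M_y$. It can also replace $M_0$ by $Z_pM_0$. Make the first replacement in $E$ and both replacements in $E^{-1}$. The product is

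$$S=\prod_{y\ne0}\exp\big(i\,n_p\vartheta_yZ_{q_y}\big),\qquad n_p=\frac{1-Z_p}2,\quad\vartheta_y=uM_0M_y. \tag{B1}$$

**Polarized sensors.** If the sensors start in $|0\cdots0\rangle$, take $u=\pi/(2v^2)$. Then $\vartheta_y=\pi/2$, and $S$ gives the required CNOTs up to single-qubit gates.

**Random sensors.** In the Frobenius case take $u=1/v$. The operator $S$ is diagonal in $p$ and in the sensors. We may therefore bound errors by averaging over uniformly random sensor bits. For $k=1$ we have $\vartheta_y=\pm1$. For $k>1$, as $b\to\infty$, the angle $\vartheta_y$ converges in law to a product of two independent standard Gaussians, which has no atoms.

Using $S$, $S^{-1}$ and single-qubit gates, we can apply to all relays in parallel the word

$$G(\vartheta)=\big(e^{i\vartheta Z}e^{i\phi X/\ell}\big)^\ell e^{-i\ell\vartheta Z},\qquad\vartheta=n_p\vartheta_y,\quad|\phi|\le\pi.$$

At $\vartheta=0$ it equals $e^{i\phi X}$. In general the bracket equals $e^{i\vartheta'\hat n\cdot\vec\sigma}$, with $\cos\vartheta'=\cos\vartheta\cos(\phi/\ell)$. If $|\sin\vartheta|$ is bounded below, then $\vartheta'=\vartheta+O(\ell^{-2})$ and $\hat n=\hat z+O(\ell^{-1})$. In that case $G(\vartheta)=I+O(\ell^{-1})$.

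A sufficiently large constant $\ell$ therefore ensures

$$\mathbb E\|G(\vartheta_y)-I\|^2\le1/8 \tag{B2}$$

for all $\phi$ and all large $b$. By choosing $\phi$ and conjugating with a single-qubit gate, we can give the word any prescribed value in $SU(2)$ at $n_p=0$, while preserving Eq. (B2).

We amplify the accuracy with group commutators, as in the Solovay–Kitaev argument [15]. Every element of $SU(2)$ is a commutator, since $e^{i\phi X}$ is the commutator of $e^{i\phi X/2}$ and $iZ$. Write $iX$ as a balanced nested commutator of $m$ elements. Replace the $j$th element by a word $G_j$ that has this value at $n_p=0$ and uses sensor register $j$. The resulting word $\mathsf W$ calls $S^{\pm1}$ only $O(m^2)$ times.

For $n_p=0$ we have $\mathsf W=iX$ exactly. For $n_p=1$ we use the inequality

$$\|ABA^{-1}B^{-1}-I\|\le2\|A-I\|\,\|B-I\|,$$

valid for unitaries. It implies $2\|\mathsf W-I\|\le\prod_j2\|G_j-I\|$. The sensor registers are independent, so Eq. (B2) gives $\mathbb E\|\mathsf W-I\|^2\le2^{-m}$. Summing over relays, we obtain $\mathsf C$ up to single-qubit gates, with error at most $b^d2^{-m/2}$ in $\|\cdot\|_2$.

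**Total cost.** The whole recursion contains polynomially many such approximations. The norm $\|\cdot\|_2$ is unitarily invariant and is unchanged by tensoring with the identity. The errors therefore add to a negligible amount.

In both cases, level $k$ uses polylogarithmically many parallel rounds of lower-level fan-outs and of $E^{\pm1}$. Since $us_k^\gamma=O(b^{\gamma_c}s_k^\theta)$, the durations obey

$$\tau_k=\widetilde O\big(\tau_{k-1}+b^{\gamma_c}s_k^\theta\big).$$

As $K$ is fixed, $\tau_K=\widetilde O(b^{2d}R^\theta)$. ∎
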